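# Local Stability in Misspecified Learning: Beyond Pairwise Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when a misspecified Bayesian belief over finitely many states converges locally to a point mass. Frick, Iijima, and Ishii show that it does if the limit state $p$-dominates every other state at every nearby belief, for a fixed $p>0$. We weaken this condition in two ways. First, the limit state need only dominate certain geometric mixtures of the states that carry most of the remaining doubt. Second, $p$ may vanish like $\kappa$ divided by the log-odds, for any $\kappa>1$; the constant $1$ is sharp. In smooth environments, this criterion and a companion instability criterion decide asymptotic stability outside a knife-edge case. The resulting test is strict semimonotonicity of a matrix of derivatives, whereas pairwise dominance requires all its entries to be nonnegative. We use the test to characterize the stable outcomes of sequential social learning without monotonicity assumptions, and to show that deciding stability is coNP-hard.

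## 1 Introduction

### 1.1 Motivation and overview

In many learning problems, information dries up as beliefs become confident. A decision maker stops paying for signals, or the members of a population stop acting on their private information. At the limit belief, several states then explain the data equally well, so Kullback-Leibler (KL) comparisons at that belief cannot tell whether a misspecified learner converges to it.

Frick, Iijima, and Ishii (2020, 2023), henceforth FII, give a criterion that allows such ties. Their Theorem 1 says that the point mass $\delta_\omega$ is locally stable if, for some fixed $p>0$, state $\omega$ strictly *$p$-dominates* every other state at all other nearby beliefs. Their Theorem 2 says that $\delta_\omega$ is unstable if one rival state strictly KL-dominates $\omega$ at all such beliefs. (Result numbers refer to the 2020 version.) Neither theorem applies when the advantage of $\omega$ fades relative to the noise. With three or more states, neither applies when evidence against one rival favors another, so that each rival gains at some beliefs and loses at others. Section 2 gives a simple example.

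This paper extends both theorems to such cases. After Section 3 sets up the model, Section 4 presents the main result. Theorem 1 compares $\omega$ with geometric mixtures of the rivals that currently lead, rather than with each rival separately. It also lets $p$ vanish at a rate whose constant cannot be improved. Theorem 2 is the corresponding instability result.

Section 5 shows that the two theorems leave almost no gap in smooth environments. For rivals that are indistinguishable from $\omega$ at the limit belief, FII's condition asks that, however doubt is spread, *every* rival lose ground. Theorem 3 shows that the right condition is that *some* rival carrying the doubt lose ground. Section 6 gives applications, and all proofs are in the appendix.

### 1.2 Related literature

The closest work is FII, from whom we take the framework, the $p$-dominance order, and the use of locally stopped supermartingales. Their analysis refines Berk-Nash equilibrium (Esponda and Pouzo, 2016).

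**Misspecified learning.** Bohren (2016) and Bohren and Hauser (2021) obtain stability from strict KL comparisons at the limit belief, focusing on two states. Esponda, Pouzo, and Yamamoto (2021) study action frequencies. Fudenberg, Lanzani, and Strack (2021) and Jin (2026) characterize uniformly stable actions by strictness conditions under which behavior is locally constant. Dai, Chen, and Qian (2026) classify two-model Thompson sampling and give sufficient drift conditions for more models. Kaji, Kandori, and Yamamoto (2026) study the persistence of incorrect beliefs in a correctly specified Gaussian regression. We know of no earlier characterization of local stability when finitely many rivals are indistinguishable from $\omega$ at the limit belief.

**Methods.** The threshold $\kappa=1$ and the one-dimensional test functions $x^{-\alpha}$ and $\log\log x$ belong to the theory started by Lamperti (1960); see Menshikov, Popov, and Wade (2017). With two states, Theorems 1 and 2 are essentially his test. Weighted geometric means are standard Lyapunov functions in population dynamics (Hofbauer, 1981; Schreiber, Benaïm, and Atchadé, 2011; Hening and Nguyen, 2018). Those results use nonzero growth rates at the boundary, whereas here all such rates may vanish.

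The matrices in Theorem 3 are known as strictly semimonotone, or completely-$\mathcal S$ (Cottle, Pang, and Stone, 1992). The deterministic antecedent of that theorem is Molchanov's (1961) stability criterion for the system $\dot y_i=-y_i(Ay)_i$. Our main technical contribution is the supermartingale behind Theorem 1, which combines conditions for different sets of rivals without any linearity or homogeneity.

## 2 Illustrative example

**Example 1 (Social learning about a dosage).** A drug's dosage is too low, right, or too high, so the state is $-1$, $0$, or $1$. The two errors are equally harmful. Patients with heterogeneous tastes decide in sequence whether to take the drug. Each sees earlier choices and a private signal equal to the state plus standard normal noise. All of them underestimate the share of patients who would take a correctly dosed drug.

Suppose the public belief $\mu$ is close to $\delta_0$. As Section 6.1 shows, the expected changes in the log-odds of state $0$ against states $1$ and $-1$ are, to first order, a common positive multiple of
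$$e\,\mu(1)-\mu(-1)\qquad\text{and}\qquad e\,\mu(-1)-\mu(1).$$
When patients mainly fear an overdose, unexpectedly high take-up suggests a low dosage, so state $-1$ gains on state $0$. The reverse happens when they mainly fear an underdose. Thus state $0$ does not dominate either rival throughout any neighborhood of $\delta_0$, and neither rival dominates it. We will see that $\delta_0$ is nevertheless locally stable, whatever the true state. ▲

## 3 Model

### 3.1 Setup

The state space $\Omega$ is finite, with at least two elements. Signals lie in a measurable space $Z$ with a $\sigma$-finite reference measure. An *environment* specifies, for each belief $\mu\in\Delta(\Omega)$, a true signal density $P_\mu(\cdot)$ and a perceived density $\hat P_\mu(\cdot|\omega')$ for each state $\omega'$. In period $t$, signal $z_t$ is drawn from $P_{\mu_t}$, and
$$\mu_{t+1}(\omega')\propto\mu_t(\omega')\hat P_{\mu_t}(z_t|\omega').$$
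Write $\mathbb P_\mu$ for the law of this process when $\mu_0=\mu$, and $E_\mu$ for the expectation over one signal drawn from $P_\mu$. Initial beliefs have full support unless stated otherwise.

Fix a state $\omega$ throughout. Call $R:=\Omega\setminus\{\omega\}$ the set of *rivals*, and let $n:=|R|$. For $i\in R$, define the log-odds and the log-likelihood ratio
$$x_i:=\log\frac{\mu(\omega)}{\mu(i)},\qquad \xi_i:=\log\frac{\hat P_\mu(z|\omega)}{\hat P_\mu(z|i)}.$$
For a *mixture* $w\in\Delta(R)$, let $x_w:=\sum_iw_ix_i$, with $0\cdot\infty=0$, and $\xi_w:=\sum_iw_i\xi_i$. Updating adds $\xi_w$ to $x_w$. Denote the first two moments of this increment by
$$m_w(\mu):=E_\mu[\xi_w],\qquad v_w(\mu):=E_\mu[\xi_w^2].$$
We identify rival $i$ with the mixture $\delta_i$. Thus $\omega$ strictly KL-dominates $i$ at $\mu$ when $m_i(\mu)>0$.

**Assumption 1.**

1. If $P_\mu(z)>0$, then $\hat P_\mu(z|\omega')>0$ for every $\omega'$.
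2. There are $q,M>0$ such that $E_\mu[\xi_w^2e^{q|\xi_w|}]\le Mv_w(\mu)<\infty$ for all $\mu$ and $w$.
3. For each $z$, all densities are continuous in $\mu$.

Part 2 holds when likelihood ratios are bounded, so Assumption 1 covers every environment in FII (2020). It also holds for normal signals whose variance does not depend on the state. There $\xi_w=a+\sigma N$ with $a,\sigma$ bounded and $N$ standard normal, and $\xi_w^2\le(a^2+\sigma^2)(1+N^2)$. FII (2023) allow infinite signal spaces under different regularity conditions; our comparisons with their criteria are made under Assumption 1.

### 3.2 Stability notions

Neighborhoods are relatively open subsets of $\Delta(\Omega)$.

**Definition 1.** The belief $\delta_\omega$ is:

1. *locally stable* if $\mathbb P_\mu[\mu_t\to\delta_\omega]\to1$ as $\mu\to\delta_\omega$;
2. *asymptotically stable* if, for each neighborhood $U\ni\delta_\omega$, $\mathbb P_\mu[\mu_t\in U\ \forall t,\ \mu_t\to\delta_\omega]\to1$ as $\mu\to\delta_\omega$;
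3. *unstable* if it has a neighborhood that the process leaves almost surely from every initial belief.

The first and third notions are FII's. The second is the usual asymptotic stability in probability, and it is what their proof of local stability delivers. Local stability alone permits convergence by way of a distant excursion. The next lemma shows that a criterion which inspects only beliefs near $\delta_\omega$ can guarantee local stability only when asymptotic stability holds.

Say that two environments *coincide near* $\delta_\omega$ if their densities agree on some neighborhood of it, apart from additional signals that have zero density there.

**Lemma 1.** *The belief $\delta_\omega$ is asymptotically stable if and only if it is locally stable in every environment that satisfies Assumption 1 and coincides with the given one near $\delta_\omega$.*

## 4 Local stability and instability

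### 4.1 Mixtures and leading rivals

In this section we consider beliefs with $\mu(\omega)>1/2$, so that each $x_i\in(0,\infty]$. For $p>0$, write $\omega\succ^p_\mu w$ if
$$E_\mu\left[\left(\frac{\prod_i\hat P_\mu(z|i)^{w_i}}{\hat P_\mu(z|\omega)}\right)^{p}\right]=E_\mu\big[e^{-p\xi_w}\big]<1.$$
For a single rival, this is FII's strict $p$-dominance. By Jensen's inequality, it is preserved when $p$ is lowered. FII's stability condition is that, for some $p>0$ and some neighborhood $B\ni\delta_\omega$,
$$\omega\succ^p_\mu i\quad\text{for all }i\in R\text{ and }\mu\in B\setminus\{\delta_\omega\}.\tag{1}$$

**Definition 2.** Let $\Lambda\ge1$. A nonempty set $S\subseteq R$ *$\Lambda$-leads* at $\mu$ if
$$\bar x_S:=\max_{i\in S}x_i<\infty\qquad\text{and}\qquad x_j>\Lambda\bar x_S\ \text{ for all }j\in R\setminus S.$$

In words, the odds of each rival outside $S$ are below the $\Lambda$th power of the odds of each rival in $S$. At a full-support belief, $R$ itself leads. The sets that lead at a given belief are nested, and raising $\Lambda$ can only remove some of them.

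### 4.2 Main results

**Theorem 1 (Local stability).** *Suppose there are $\kappa>1$, $\Lambda\ge1$, and a neighborhood $B\ni\delta_\omega$ with the following property. For each nonempty $S\subseteq R$, there is a set $W_S\subseteq\Delta(S)$ of $|S|$ linearly independent mixtures such that*
$$\omega\succ_\mu^{\kappa/x_w(\mu)}w\quad\text{for all }w\in W_S\text{ and all }\mu\in B\text{ at which }S\ \Lambda\text{-leads}.\tag{2}$$
*Then $\delta_\omega$ is asymptotically stable, and hence locally stable.*

To recover FII's theorem, let $W_S$ consist of the members of $S$, and note that $\kappa/x_i<p$ near $\delta_\omega$. In general, (2) requires $\omega$ to dominate an individual rival only when that rival leads alone. At other beliefs the rival may gain on $\omega$, provided that other rivals lose enough. In addition, the exponent in (2) tends to zero as $\mu\to\delta_\omega$.

The proof attaches to each set $S$ the function $\sum_{w\in W_S}x_w^{-\alpha_{|S|}}$, after moving the mixtures into the interior of $\Delta(S)$. By (2), this function falls in expectation while $S$ leads. When $S$ does not lead, the function may rise. But $S$ is then contained in a larger leading set $T$ whose largest log-odds are of the same order. Linear independence ensures that the expected fall of $T$'s function controls the motion of every rival in $S$. Choosing $\alpha_1>\dots>\alpha_n$ makes that fall outweigh the rise. The sum over all sets is therefore a supermartingale near $\delta_\omega$.

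Reversing the inequality at $\kappa=1$, for one mixture on one face of the simplex, rules out stability.

**Theorem 2 (Instability).** *Suppose there are a nonempty $S\subseteq R$, a mixture $w\in\Delta(S)$, and a neighborhood $B\ni\delta_\omega$ such that*
$$E_\mu\big[e^{-\xi_w/x_w(\mu)}\big]>1\quad\text{for all }\mu\in B\cap\Delta(S\cup\{\omega\})\text{ with }x_w(\mu)<\infty.\tag{3}$$
*Then $\delta_\omega$ is not asymptotically stable. If $S=R$, it is unstable.*

By Jensen's inequality, the inequality in (3) holds whenever $m_w(\mu)<0$. Taking $S=R$ and $w$ a single rival therefore gives FII's Theorem 2.

**Remark 1 (Sharpness).** FII's Example 5 shows that $p$ cannot be allowed to vanish at an arbitrary rate. Example 3 in Appendix E shows that Theorem 1 already fails at $\kappa=1$. Example 4 shows that it also fails if only one mixture is required for each $S$, even with a fixed $p$. ▲

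## 5 Smooth environments

Let $y:=(\mu(i))_{i\in R}$ and $|y|:=1-\mu(\omega)$. Call the environment *smooth at* $\delta_\omega$ if each $m_i$ and $v_i$ is differentiable in $y$ at $y=0$. For example, this holds if $Z$ is finite and all signal probabilities are positive and differentiable at $\delta_\omega$.

Let $I:=\{i\in R:v_i(\delta_\omega)=0\}$ be the set of rivals that are *indistinguishable* from $\omega$ at the limit belief. Under FII's non-identification at $\delta_\omega$, we have $I=R$. Define the *response matrix*
$$A_{ij}:=\frac{\partial m_i}{\partial y_j}\Big|_{y=0},\qquad i,j\in I.$$
Entry $A_{ij}$ is the rate at which doubt about $j$ produces evidence against $i$. Set
$$\chi(A):=\min_{\nu\in\Delta(I)}\ \max_{i\in\operatorname{supp}\nu}(A\nu)_i,\tag{4}$$
with $\chi(A):=+\infty$ if $I$ is empty. The inequality $\chi(A)>0$ is the definition of strict semimonotonicity.

**Theorem 3 (Characterization).** *Let the environment be smooth at $\delta_\omega$.*

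1. *If $m_i(\delta_\omega)>0$ for all $i\in R\setminus I$ and $\chi(A)>0$, then Theorem 1 applies, so $\delta_\omega$ is asymptotically stable.*
2. *If $m_i(\delta_\omega)\le0$ for some $i\in R\setminus I$, or if $\chi(A)<0$, then Theorem 2 applies, so $\delta_\omega$ is not asymptotically stable.*

The only case left open has $\chi(A)=0$. The function $\chi$ is continuous, and adding $t$ to every entry of $A$ adds $t$ to $\chi(A)$. These matrices therefore form a closed set of Lebesgue measure zero. By comparison, (1) implies $m_i>0$ at all other beliefs near $\delta_\omega$, so it fails as soon as one entry of $A$ is negative.

The link between (4) and mixtures comes from a family of zero-sum games. For nonempty $S\subseteq I$, the minimax theorem gives
$$\operatorname{val}(S):=\min_{\nu\in\Delta(S)}\max_{i\in S}(A\nu)_i=\max_{w\in\Delta(S)}\min_{j\in S}(w^\top A)_j.$$

**Lemma 2.** *If $I\neq\emptyset$, then $\chi(A)=\min_S\operatorname{val}(S)$. Moreover, there are $S\subseteq I$ and $w\in\Delta(S)$ such that $(w^\top A)_j=\chi(A)$ for every $j\in S$.*

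When all values are positive, nearly optimal strategies of the maximizer supply the sets $W_S$. When some value is negative, the mixture in Lemma 2 satisfies (3).

If we ask what the matrix alone guarantees, no case is left open, and the answer can be stated with FII's own stability notion.

**Corollary 1.** *Let $A$ be any real matrix indexed by $R\times R$. Then $\delta_\omega$ is locally stable in every smooth environment with $I=R$ and response matrix $A$ if and only if $\chi(A)>0$.*

**Example 2 (Rivals that succeed only together).** Let $I=R$, $n\ge3$, $A_{ii}=1$, and $A_{ij}=-a<0$ for $i\ne j$. Neither of FII's theorems applies. Uniform strategies are optimal in each game, so $\operatorname{val}(S)=(1+a)/|S|-a$. Hence $\delta_\omega$ is asymptotically stable if $a<1/(n-1)$. If $a>1/(n-1)$, it is unstable, by Theorem 2 with $S=R$ and $w$ uniform. For $1/(n-1)<a<1/(n-2)$, removing any one rival from the state space restores stability. ▲

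## 6 Applications

### 6.1 Sequential social learning

Each agent has a private type $\theta$ and earns $\theta-\theta_{\omega'}$ from adopting ($z=1$) in state $\omega'$, and zero from not adopting ($z=0$). Types have cdf $F$ but are perceived to have cdf $\hat F$. Both have continuous positive densities on $\mathbb R$. Private signals have positive densities $\phi(\cdot|\omega')$. Let $\mu^s$ be the update of the public belief $\mu$ after private signal $s$, and let $\theta^*(\nu):=\sum_{\omega'}\nu(\omega')\theta_{\omega'}$. If the true state is $\omega^*$, then
$$P_\mu(0)=\int F(\theta^*(\mu^s))\phi(s|\omega^*)\,ds,\qquad \hat P_\mu(0|\omega')=\int\hat F(\theta^*(\mu^s))\phi(s|\omega')\,ds.$$

This is FII's model with additive payoffs, except that we assume neither monotone likelihood ratios nor payoffs monotone in the state. Instead, suppose that the ratios $\ell_i:=\phi(\cdot|i)/\phi(\cdot|\omega)$ have finite variance in state $\omega$. Let $G$ be their covariance matrix in that state.

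**Proposition 1.** *Suppose that $\theta_j\neq\theta_\omega$ for all $j\in R$, that $F(\theta_\omega)\ne\hat F(\theta_\omega)$, and that $\phi(\cdot|\omega)$ is not a convex combination of the rivals' signal distributions. Then, in every true state, $\delta_\omega$ is asymptotically stable if and only if either*

1. *$\theta_\omega<\theta_j$ for all $j\in R$ and $F(\theta_\omega)<\hat F(\theta_\omega)$; or*
2. *$\theta_\omega>\theta_j$ for all $j\in R$ and $F(\theta_\omega)>\hat F(\theta_\omega)$.*

The proof shows that $I=R$ and
$$A_{ij}=G_{ij}d_j,\qquad d_j:=\frac{\hat F'(\theta_\omega)\,[\hat F(\theta_\omega)-F(\theta_\omega)]}{\hat F(\theta_\omega)[1-\hat F(\theta_\omega)]}\,(\theta_j-\theta_\omega).\tag{5}$$

Thus the local stability of the best and worst states in FII's Proposition 4 needs only a mild identification condition on signals. Pairwise dominance cannot show this, because it fails whenever two likelihood ratios are negatively correlated. For signals equal to the state plus standard normal noise, $G_{ij}=e^{(i-\omega)(j-\omega)}-1$, which is negative when $i<\omega<j$. This gives the claims in Example 1.

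### 6.2 The complexity of deciding stability

Condition (1) involves $n$ comparisons, while Theorem 1 involves all subsets of rivals. Unless $\mathrm P=\mathrm{NP}$, no exact criterion can be checked in polynomial time.

**Proposition 2.** *Deciding whether $\delta_\omega$ is asymptotically stable is coNP-hard. This holds even with two signals, a constant true distribution, and perceived probabilities that are affine in $\mu$ with rational coefficients.*

The hardness of recognizing strictly semimonotone matrices is known (Tseng, 2000). Theorem 3 lets us transfer it to learning dynamics.

## 7 Concluding remarks

When information vanishes at a limit belief, stability depends on how the limit state performs against sets of rivals. Theorem 3 settles the question in smooth environments unless $\chi(A)=0$. That exception includes a case of economic interest. With finitely many signals and positive, differentiable probabilities, $A=0$ whenever $\omega$ predicts the signal distribution at $\delta_\omega$ exactly. Theorems 1 and 2 remain available there, but we do not claim that they exhaust all possibilities.

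# Appendix: Proofs

## A Preliminaries

Below, $c$ and $C$ denote positive constants that do not depend on the belief and may change from line to line. For $L>0$, let
$$K_L:=\{\mu:\mu(i)\le e^{-L}\mu(\omega)\text{ for all }i\in R\},\qquad \tau:=\inf\{t:\mu_t\notin K_L\}.$$
The compact sets $K_L$ contain $\delta_\omega$ in their relative interior and shrink to it as $L\to\infty$. On $K_L$, every $x_w$ is at least $L$. By Assumption 1.1, the process is well defined from any initial belief, and it almost surely keeps its initial support.

**Lemma 3.** *The following hold uniformly in $\mu$ and $w$.*

(a) *For $0<p\le q/2$,*
$$\Big|E_\mu[e^{-p\xi_w}]-1+pm_w-\tfrac12p^2v_w\Big|\le Cp^3v_w.$$

(b) *Let $\beta>0$, and let $f\in C^3(\mathbb R)$ satisfy $|f'''(u)|\le C(1+u^+)^{-\beta}$, where $u^+=\max\{u,0\}$. Then for $r\ge1$,*
$$\Big|E_\mu[f(r+\xi_w)]-f(r)-f'(r)m_w-\tfrac12f''(r)v_w\Big|\le Cr^{-\beta}v_w.$$

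*Proof.* In (a), the Taylor remainder is at most $p^3|\xi_w|^3e^{q|\xi_w|/2}\le Cp^3\xi_w^2e^{q|\xi_w|}$. In (b), any $u$ between $r$ and $r+\xi_w$ satisfies $1+r\le(1+u^+)(1+|\xi_w|)$. So the remainder is at most
$$Cr^{-\beta}|\xi_w|^3(1+|\xi_w|)^\beta\le Cr^{-\beta}\xi_w^2e^{q|\xi_w|}.$$
Take expectations and apply Assumption 1.2. □

**Lemma 4.** *For each $w$, $L$, and $t$, the functions $v_w(\mu)$ and $\mathbb P_\mu[\tau\le t]$ are lower semicontinuous on $\Delta(\Omega)$.*

*Proof.* The first is the integral of $P_\mu(z)\xi_w^2$ over $\{P_\mu>0\}$. The second is the integral of $\mathbf 1\{\tau\le t\}\prod_{s<t}P_{\mu_s}(z_s)$ over signal sequences. Fix $\mu$ and a point at which the relevant integrand is positive. By Assumption 1.1, the perceived densities involved are positive there. So $\xi_w$ and the posteriors $\mu_0,\dots,\mu_t$ are continuous at $\mu$. Since the complement of $K_L$ is open, the integrand is also continuous at $\mu$. Fatou's lemma gives the result. □

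We also use three standard facts about a nonnegative supermartingale $(Y_t)$ with deterministic $Y_0$. It converges almost surely to a finite limit. It ever reaches a level $b>0$ with probability at most $Y_0/b$. Its conditional expected decrements have an almost surely finite sum.

## B Proofs for Sections 3 and 4

### B.1 Proof of Lemma 1

Asymptotic stability depends only on the environment near $\delta_\omega$ and implies local stability. This gives one direction.

Conversely, fix a neighborhood $U\ni\delta_\omega$. Choose a continuous $h:\Delta(\Omega)\to[0,1]$ that equals $1$ near $\delta_\omega$ and is positive exactly on $U$. Multiply all densities at $\mu$ by $h(\mu)$. Add a null signal whose true probability, and whose perceived probability in every state, is $1-h(\mu)$.

The new environment satisfies Assumption 1 and coincides with the old one near $\delta_\omega$. Its belief process is the old one with almost surely finite delays inside $U$, frozen on leaving $U$. Hence its probability of converging to $\delta_\omega$ is $\mathbb P_\mu[\mu_t\in U\ \forall t,\ \mu_t\to\delta_\omega]$. By local stability in the new environment, this tends to $1$ as $\mu\to\delta_\omega$. □

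### B.2 Proof of Theorem 1

We write "leads" for "$\Lambda$-leads."

**Step 1: Interior mixtures.** Suppose that $S$ leads at $\mu\in B$, and let $w'=\sum_{w\in W_S}t_ww$ be a convex combination. Then
$$\frac{\xi_{w'}}{x_{w'}}=\sum_{w\in W_S}\frac{t_wx_w}{x_{w'}}\cdot\frac{\xi_w}{x_w}$$
is also a convex combination. By convexity of the exponential, $w'$ satisfies (2).

Let $\bar w$ be the average of $W_S$. It has full support on $S$, because $W_S$ spans $\mathbb R^S$. Replace each $w\in W_S$ by $(w+\bar w)/2$. The new mixtures satisfy (2). Their average is still $\bar w$, so they still span $\mathbb R^S$. We may thus assume that, for some $\rho>0$, $w_i\ge\rho$ for all $S$, $w\in W_S$, and $i\in S$. On each $K_L$, it follows that
$$\rho\,\bar x_S\le x_w\le\bar x_S\qquad(w\in W_S).\tag{6}$$

**Step 2: The function $V$.** Fix constants with
$$\kappa>\kappa'>\kappa''>1+\alpha_1,\qquad\alpha_1>\dots>\alpha_n>0.$$
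Choose $\eta>0$ with $\alpha_k-\alpha_{k+1}\ge\eta$ for all $k<n$. Let $f_k\in C^3(\mathbb R)$ be positive and nonincreasing, constant on $(-\infty,0]$, and equal to $u^{-\alpha_k}$ for $u\ge1$. For full-support beliefs, define
$$V_S:=\sum_{w\in W_S}f_{|S|}(x_w),\qquad V:=\sum_{\emptyset\ne S\subseteq R}V_S.$$
Let $D_S(\mu)$ be the expected one-period change of $V_S$ from $\mu$.

From now on, $\mu\in K_L$ has full support, and $L$ is large. In particular, $K_L\subseteq B$. Define
$$Q_S:=\bar x_S^{\,-1-\alpha_{|S|}}\sum_{i\in S}\Big(|m_i|+\frac{v_i}{\bar x_S}\Big).$$
We claim that, with constants independent of large $L$,
$$D_S\le CQ_S\ \text{ for every }S,\qquad D_S\le-cQ_S\ \text{ if }S\text{ leads}.\tag{7}$$

Take $w\in W_S$, and write $r=x_w$ and $\alpha=\alpha_{|S|}$. Lemma 3(b) with $\beta=3+\alpha$ gives
$$E_\mu[f_{|S|}(r+\xi_w)]-f_{|S|}(r)=\alpha r^{-1-\alpha}\Big[-m_w+\frac{1+\alpha+O(1/r)}{2r}\,v_w\Big].\tag{8}$$
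The first bound in (7) follows from (6), (8), $|m_w|\le\sum_{i\in S}|m_i|$, and $v_w\le\sum_{i\in S}v_i$.

Now suppose that $S$ leads. By (2) and Lemma 3(a) with $p=\kappa/r$,
$$m_w\ge\frac{\kappa}{2r}\Big(1-\frac Cr\Big)v_w\ge\frac{\kappa'}{2r}\,v_w\ge0.$$
The bracket in (8) is therefore at most
$$-m_w+\frac{\kappa''}{2r}v_w\le-\Big(1-\frac{\kappa''}{\kappa'}\Big)m_w\le-c\Big(|m_w|+\frac{v_w}{\bar x_S}\Big),$$
where the last step uses $m_w\ge v_w/(2\bar x_S)$. Since $W_S$ is a basis of $\mathbb R^S$, each $\xi_i$ with $i\in S$ is a fixed linear combination of $(\xi_w)_{w\in W_S}$. Hence
$$|m_i|\le C\sum_{w\in W_S}|m_w|,\qquad v_i\le C\sum_{w\in W_S}v_w.$$
Summing (8) over $W_S$ and using $r\le\bar x_S$ gives the second bound in (7).

**Step 3: Leading sets outweigh the others.** Suppose that $S$ does not lead. Since $\mu$ has full support, some $j\in R\setminus S$ has $x_j\le\Lambda\bar x_S$. Add $j$ to $S$, and repeat until the set leads. This terminates because $R$ leads. We obtain a leading set $T\supsetneq S$ with $\bar x_T\le\Lambda^n\bar x_S$. Therefore
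$$Q_S\le\Lambda^{n(2+\alpha_1)}\,\bar x_T^{\,\alpha_{|T|}-\alpha_{|S|}}\,Q_T\le CL^{-\eta}Q_T.$$
There are fewer than $2^n$ sets $S$. Combining this with (7), for all large $L$ we have
$$\sum_SD_S\le\big(-c+2^nCL^{-\eta}\big)\sum_{T\text{ leads}}Q_T\le-\frac c2\sum_{T\text{ leads}}Q_T.\tag{9}$$
Thus $V(\mu_{t\wedge\tau})$ is a nonnegative supermartingale.

**Step 4: Beliefs stay close.** Given a neighborhood $U\ni\delta_\omega$, fix $L$ such that (9) holds and $K_L\subseteq U$. If $\tau<\infty$, then $x_i(\mu_\tau)<L$ for some $i$. Since $W_{\{i\}}=\{\delta_i\}$, this gives $V(\mu_\tau)\ge f_1(L)$. Hence
$$\mathbb P_\mu[\tau<\infty]\le V(\mu)/f_1(L),$$
which tends to $0$ as $\mu\to\delta_\omega$.

**Step 5: Beliefs that stay close converge.** By (9), almost surely on $\{\tau=\infty\}$,
$$\sum_{T\text{ leads at }\mu_t}Q_T(\mu_t)\to0.\tag{10}$$
Fix such a path, and suppose that it has a limit point $\mu^*\ne\delta_\omega$. Then $\mu^*\in K_L\subseteq B$. The set $S:=\operatorname{supp}\mu^*\setminus\{\omega\}$ leads at $\mu^*$ and at all nearby beliefs. The strict inequality (2) at $\mu^*$ implies that $v_i(\mu^*)>0$ for some $i\in S$. By Lemma 4, $Q_S$ is then bounded away from zero near $\mu^*$. This contradicts (10).

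So $\mu_t\to\delta_\omega$ almost surely on $\{\tau=\infty\}$. Together with Step 4, this proves the theorem. □

### B.3 Proof of Theorem 2

Take $L$ large enough that $K_L\subseteq B$. Consider $\mu\in K_L\cap\Delta(S\cup\{\omega\})$ with $r:=x_w(\mu)<\infty$. By (3) and Lemma 3(a), for large $L$,
$$v_w>0\qquad\text{and}\qquad m_w\le\Big(\frac1{2r}+\frac C{r^2}\Big)v_w.\tag{11}$$
The rest of the proof uses only (11).

Let $g\in C^3(\mathbb R)$ be nonnegative, constant on $(-\infty,0]$, and equal to $\log\log u$ for $u\ge3$. For $r\ge3$,
$$g'(r)=\frac1{r\log r},\qquad g''(r)=-g'(r)\Big(\frac1r+\frac1{r\log r}\Big).$$
Lemma 3(b) with $\beta=3$, together with (11), gives for large $L$
$$E_\mu[g(r+\xi_w)]-g(r)\le g'(r)v_w\Big[-\frac1{2r\log r}+\frac{C\log r}{r^2}\Big]\le-\frac{v_w}{4(r\log r)^2}.\tag{12}$$

Start the process at a belief in $K_L$ with support exactly $S\cup\{\omega\}$. By (12), $g(x_w(\mu_{t\wedge\tau}))$ is a nonnegative supermartingale. So, almost surely on $\{\tau=\infty\}$, the sequence $x_w(\mu_t)$ is bounded and the decrements in (12) are summable. It follows that $v_w(\mu_t)\to0$. Any limit point $\mu^*$ of such a path lies in $K_L\cap\Delta(S\cup\{\omega\})$ and has $x_w(\mu^*)<\infty$. By Lemma 4, $v_w(\mu^*)=0$, which contradicts (11). Hence $\tau<\infty$ almost surely. If $S=R$, this shows that $\delta_\omega$ is unstable.

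For general $S$, take any neighborhood $B'\ni\delta_\omega$, and choose $\mu\in B'\cap K_L$ with support $S\cup\{\omega\}$. Then $\mathbb P_\mu[\tau\le t]>1/2$ for some $t$. By Lemma 4, the same holds at some full-support belief in $B'$. Since $B'$ is arbitrary, asymptotic stability fails, with $U$ the relative interior of $K_L$. □

## C Proofs for Section 5

### C.1 Proof of Lemma 2

If $\nu$ has support $S$, the maximum in (4) is at least $\operatorname{val}(S)$. If $\nu$ is optimal for the minimizer in game $S$, that maximum is at most $\operatorname{val}(S)$. This proves the first claim, and shows that the minimum in (4) is attained.

Choose an inclusion-minimal $S$ with $\operatorname{val}(S)=\chi(A)$, and optimal strategies $w,\nu$ in this game. Since $\operatorname{val}(\operatorname{supp}\nu)\le\chi(A)$, minimality gives $\operatorname{supp}\nu=S$. Now $(w^\top A)_j\ge\chi(A)$ for all $j\in S$, and $w^\top A\nu=\chi(A)$. As $\nu$ has full support on $S$, all these inequalities are equalities. □

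### C.2 Proof of Theorem 3

For $i\in I$, both $m_i$ and $v_i$ vanish at $\delta_\omega$. Smoothness then gives $v_i\le C|y|$ near $\delta_\omega$.

**Part 1.** Take $\kappa=\Lambda=2$. It suffices to find sets $W_S$ such that, at all beliefs near $\delta_\omega$ where $S$ leads,
$$m_w>0\quad\text{and}\quad v_w\le Cm_w\qquad(w\in W_S).\tag{13}$$
Indeed, Lemma 3(a) then gives $E_\mu[e^{-p\xi_w}]-1\le-pm_w(1-Cp)<0$ for $p=2/x_w$ and $\mu$ close enough to $\delta_\omega$.

If $S\not\subseteq I$, choose any $|S|$ linearly independent mixtures with full support on $S$. Each has $m_w(\delta_\omega)>0$. Then (13) follows from the continuity of all $m_i$ and $v_i$ at $\delta_\omega$.

If $S\subseteq I$, then $\operatorname{val}(S)>0$ by Lemma 2. So
$$\{w\in\Delta(S):(w^\top A)_j>0\text{ for all }j\in S\}$$
is nonempty and relatively open. Choose $|S|$ linearly independent elements of it. When $S$ leads, $y_j\le2|y|^2$ for all $j\in R\setminus S$. Therefore
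$$m_w=\sum_{j\in S}(w^\top A)_jy_j+o(|y|)\ge c|y|>0$$
near $\delta_\omega$. Since $v_w\le C|y|$, (13) holds.

**Part 2.** Suppose that $i\notin I$ and $m_i(\delta_\omega)\le0$. On $\Delta(\{i,\omega\})$ near $\delta_\omega$, we have $v_i\ge c$ and $m_i\le Cy_i\le Ce^{-x_i}$. By Lemma 3(a),
$$E_\mu[e^{-\xi_i/x_i}]-1\ge-\frac{Ce^{-x_i}}{x_i}+\frac{c}{4x_i^2}>0$$
for all large finite $x_i$. So (3) holds with $S=\{i\}$.

Suppose instead that $\chi(A)<0$, and take $S$ and $w$ from Lemma 2. On $\Delta(S\cup\{\omega\})$, we have $m_w=\chi(A)|y|+o(|y|)$, which is negative for small $|y|>0$. Jensen's inequality gives (3). □

### C.3 Proof of Corollary 1

Sufficiency follows from Theorem 3. For necessity, take continuous functions $b_i:\Delta(\Omega)\to[-\frac14,\frac14]$, and consider the environment
$$Z=\{0,1\},\qquad P_\mu(1)=\tfrac34,\qquad\hat P_\mu(1|\omega)=\tfrac12,\qquad\hat P_\mu(1|i)=\tfrac12-b_i(\mu).\tag{14}$$
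It satisfies Assumption 1, and
$$m_i=-\tfrac34\log(1-2b_i)-\tfrac14\log(1+2b_i)=b_i+O(b_i^2),\qquad v_i=O(b_i^2).$$

Suppose that $\chi(A)\le0$, and let $b_i=(Ay)_i-|y|^{3/2}$ near $\delta_\omega$. The environment is smooth, with $I=R$ and response matrix $A$. Take $S$ and $w$ from Lemma 2. On $\Delta(S\cup\{\omega\})$,
$$m_w=\chi(A)|y|-|y|^{3/2}+O(|y|^2)<0$$
for small $|y|>0$. By Theorem 2, $\delta_\omega$ is not asymptotically stable. By Lemma 1, local stability fails in some environment that coincides with this one near $\delta_\omega$. That environment is also smooth, with the same $I$ and $A$. □

## D Proofs for Section 6

### D.1 Proof of Proposition 1

All action probabilities are continuous in $\mu$ and bounded away from $0$ and $1$, so Assumption 1 holds. Bayes' rule gives
$$\theta^*(\mu^s)-\theta_\omega=\frac{\sum_jy_j\ell_j(s)(\theta_j-\theta_\omega)}{\mu(\omega)+\sum_jy_j\ell_j(s)}.$$
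For each $s$, this is differentiable at $y=0$. When $\mu(\omega)\ge1/2$, its absolute value is at most $C|y|\sum_j\ell_j(s)$. Each $\ell_j$ is integrable in every state, because the $\ell_i$ have finite second moments in state $\omega$. Also, $F$ and $\hat F$ are Lipschitz on the range of $\theta^*$. By dominated convergence, all action probabilities are differentiable at $y=0$, and
$$\hat P_\mu(0|i)-\hat P_\mu(0|\omega)=\hat F'(\theta_\omega)\sum_jG_{ij}(\theta_j-\theta_\omega)y_j+o(|y|).$$
So the environment is smooth and $I=R$. Expanding the logarithms gives
$$m_i=\big[\hat P_\mu(0|i)-\hat P_\mu(0|\omega)\big]\left[\frac{1-F(\theta_\omega)}{1-\hat F(\theta_\omega)}-\frac{F(\theta_\omega)}{\hat F(\theta_\omega)}\right]+o(|y|),$$
which yields (5).

For any nonzero $u\in\mathbb R_+^R$, the quantity $u^\top Gu$ is the variance of $\sum_ju_j\ell_j$ in state $\omega$. It is positive, since otherwise $\phi(\cdot|\omega)$ would be a convex combination of the rivals' distributions.

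By assumption, no $d_j$ is zero. One of the two conditions in the proposition holds exactly when all $d_j$ are positive. In that case, take $\nu\in\Delta(R)$ and let $u_j=d_j\nu_j$. Then $\sum_iu_i(A\nu)_i=u^\top Gu>0$, so $(A\nu)_i>0$ for some $i\in\operatorname{supp}\nu$. Hence $\chi(A)>0$. If instead some $d_j<0$, then $\chi(A)\le A_{jj}=G_{jj}d_j<0$. Theorem 3 completes the proof. □

### D.2 Proof of Proposition 2

Take a graph on $R$ with adjacency matrix $H$ and independence number $\alpha$, and an integer $k\ge1$. Deciding whether $\alpha<k$ is coNP-complete. Motzkin and Straus (1965) show that
$$\min_{\nu\in\Delta(R)}\nu^\top(\mathrm{Id}+H)\nu=1/\alpha.$$
With $J$ the all-ones matrix, let
$$A:=\frac1{4k}\Big[\big(k-\tfrac12\big)(\mathrm{Id}+H)-J\Big].$$
Its entries lie in $[-\frac14,\frac14]$. So (14) with $b_i=(Ay)_i$ is an environment of the stated form, with $I=R$ and response matrix $A$.

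If $\alpha<k$, then $\nu^\top A\nu>0$ for all $\nu\in\Delta(R)$, so $\chi(A)>0$. If $\alpha\ge k$, let $\nu$ be uniform on an independent set of size $k$. Then $(A\nu)_i=-1/(8k^2)$ on its support, so $\chi(A)<0$. By Theorem 3, $\delta_\omega$ is asymptotically stable if and only if $\alpha<k$. □

## E Sharpness of Theorem 1

**Example 3 ($\kappa=1$ is not enough).** Let there be one rival $i$, write $x=x_i$, and let $Z=\{+,-\}$. Set
$$\hat P_\mu(+|\omega)=\hat P_\mu(-|i)=\frac e{1+e},\qquad P_\mu(+)=\frac12+\frac1{4\max\{x,1\}}.$$
Then $\xi_i=\pm1$. For $1\le x<\infty$, we have $v_i=1$, $m_i=1/(2x)$, and
$$E_\mu[e^{-\xi_i/x}]=\cosh(1/x)-\frac{\sinh(1/x)}{2x}<1.$$
The inequality is equivalent to $\tanh(1/(2x))<1/(2x)$. So (2) holds with $\kappa=1$. But (11) also holds, and the proof of Theorem 2 shows that $\delta_\omega$ is unstable. ▲

**Example 4 (One mixture per set is not enough).** Let $R=\{1,2\}$. Four signals have the following increments and true probabilities.

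| Signal | $(\xi_1,\xi_2)$ | True probability |
|---|---|---|
| $1$ | $(1,-1)$ | $(2y_1+y_2)/10$ |
| $2$ | $(-1,1)$ | $(y_1+2y_2)/10$ |
| $3$ | $(1,1)$ | $(y_1+y_2)e^{-1/(y_1y_2)}/10$, and $0$ if $y_1y_2=0$ |
| null | $(0,0)$ | the remainder |

Give each of them perceived probability $1/20$ in state $\omega$ and $e^{-\xi_i}/20$ in state $i$. Put the remaining perceived probability on a fifth signal that never occurs. Assumption 1 holds.

Near $\delta_\omega$, if $\{i\}$ $2$-leads, then $m_i\ge cv_i>0$. So $\omega\succ^p_\mu i$ there for a fixed small $p$. For $w=(\frac12,\frac12)$, the increment $\xi_w$ is nonnegative, and it is positive with positive probability at every full-support belief. So $\omega\succ^p_\mu w$ for all $p$ whenever $R$ leads.

Nevertheless, $\delta_\omega$ is unstable. Let $U=\{x_1,x_2>0\}$ and $\sigma=x_1+x_2$. Only signal $3$ changes $\sigma$, and it raises it by $2$. Non-null signals arrive infinitely often, and we count only those. Each is signal $2$ with conditional probability at least $1/4$. Each is signal $3$ with conditional probability at most $\exp(-e^\sigma)$, because $y_1y_2\le e^{-\sigma}$.

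From any full-support belief in $U$, a run of $k=\lceil\sigma\rceil$ signals $2$ causes exit. So, almost surely, either exit or signal $3$ eventually occurs. Let $\pi(\sigma)$ be the supremum, over beliefs in $U$ with sum $\sigma$, of the probability that signal $3$ comes first. Considering the next $k$ signals gives
$$\pi(\sigma)\le k\exp(-e^\sigma)+(1-4^{-k})\pi(\sigma).$$
Hence $\pi(\sigma)\le k4^k\exp(-e^\sigma)$, which tends to $0$ as $\sigma\to\infty$. Staying in $U$ forever requires infinitely many signals $3$. Its probability is therefore at most $\inf_{j\ge0}\pi(\sigma+2j)=0$. ▲
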